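# How Many Utility Functions Does a Prospect Spanning Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of prospect spanning compare optimal expected utilities, with and without a new asset, over a list of S-shaped utility functions. We determine how rich the list must be in the worst case. We work with two factors, one anomaly, long-only portfolios, and bounded returns with a joint density. A list detects every market in which some prospect investor gains if and only if it is dense, up to scale, among all S-shaped utilities. Among utilities with slope at most one, those with $k$ kinks miss a worst-case gain of exact order $k^{-2}$. If the anomaly is observed only through optimal values and optimal portfolios, detecting a gain of $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ utility maximizations, even when the utilities are chosen adaptively. For risk averters, $O(\varepsilon^{-3})$ suffice. For every fixed grid, the test in the April 2020 version of Arvanitis, Scaillet and Topaloglou has asymptotic power zero against some i.i.d. violation of spanning that satisfies their assumptions.

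## 1 Introduction

Stochastic dominance is tractable because a large class of investors can be represented by a small one. To check that every risk averter prefers one portfolio to another, it is enough to consult the utilities with a single kink (Russell and Seo (1989)). A similar reduction holds for prospect stochastic dominance (Levy and Wiener (1998), Levy and Levy (2002)). Its investors are risk averse over gains and risk seeking over losses, as in Kahneman and Tversky (1979).

Spanning compares two *sets* of portfolios. Arvanitis, Hallam, Post and Topaloglou (2019) develop stochastic spanning for risk averters. Arvanitis, Scaillet and Topaloglou (2020), henceforth AST, extend it to prospect investors and ask whether factor models span stock market anomalies. Their population criterion uses ramp utilities. Their implementation enumerates mixtures of ramps and solves two portfolio problems for each. We ask how far this scheme can be improved by a better choice of utilities.

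Our first contribution is to show that prospect investors have no smaller representative class for spanning. Given any S-shaped utility, we construct a three-asset market in which some investors gain from the anomaly, and all who gain are as close as we wish to the given one. Ramps, utilities with a bounded number of kinks, and the power family of Tversky and Kahneman (1992) therefore each miss some violations. In particular, the sufficiency part of Lemma 3 of AST fails, and no closed proper subclass of normalized utilities can repair it.

Our second contribution is quantitative. We construct exponentially many anomalies, all added to the same two factors, such that each offers some investor a gain of $\varepsilon$ and no investor gains from two of them. This gives matching bounds on the number of kinks and on the logarithm of the number of utility maximizations. It separates prospect spanning from spanning for risk averters, where polynomially many utilities suffice for any fixed number of factors.

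The closest earlier idea is convex stochastic dominance: a prospect can be undominated by each alternative and still be dominated by a lottery over alternatives (Fishburn (1974), Bawa et al. (1985)). Kopa and Post (2009) use this distinction for portfolios under first order dominance. Our anomalies are such lotteries over factor portfolios, plus a small premium. The upper bounds use the theory of convex games (Bohnenblust, Karlin and Shapley (1950)) and the metric entropy of convex functions (Bronshtein (1976)). Entropy alone gives no lower bound, since concave and S-shaped utilities have entropy of the same order. To our knowledge, the characterization and the lower bounds are new. All references to numbered statements of AST are to their April 2020 version. A revised version appeared in 2024.

The paper is organised as follows. Section 2 characterizes the sufficient classes of utilities. Section 3 gives the bounds on numerical implementation. Section 4 draws the consequences for testing, and Section 5 concludes. The proofs are in Appendices A to D.

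## 2 Prospect Spanning and Representative Utility Functions

### 2.1 Spanning and Utility Gains

Returns $Y$ take values in $[-1,1]^n$ and have law $F$. The portfolio set $\mathbb L$ is the unit simplex, and $\mathbb K\subset\mathbb L$ is the benchmark set. We write $\lambda Y$ for the return of portfolio $\lambda$.

Except in Proposition 2, $n=3$ and $\mathbb K=\{\lambda\in\mathbb L:\lambda_3=0\}$. Thus $Y_1,Y_2$ are the factors and $Y_3$ is the anomaly. We call $F$ a *market*. It is *regular* if it is absolutely continuous with convex support. An i.i.d. sample from a regular market satisfies Assumption 5 of AST.

Let $\mathcal S$ be the set of continuous nondecreasing functions $w$ on $[-1,1]$ with $w(0)=0$ that are convex on $[-1,0]$ and concave on $[0,1]$. Put
$$\|w\|:=w(1)-w(-1),\qquad \bar w:=w/\|w\|\quad(w\ne0).$$
We call $w$ *loss averse* if $w(x)+w(-x)$ is nonincreasing on $[0,1]$.

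Let $V$ be the set of 1-Lipschitz members of $\mathcal S$. This is the class used by AST. Let $V_k$ consist of the piecewise-linear members of $V$ with at most $k$ kinks away from zero. For $z\in[-1,1]$, the *ramp* $r_z(u)$ is the point nearest to $u$ in the interval with endpoints $0$ and $z$. The members of $V$ are exactly the functions
$$v=\int r_z\,d\nu(z), \tag{1}$$
where $\nu$ is the sum of a probability measure on $[-1,0]$ and one on $[0,1]$. In this representation $\|v\|=\int|z|\,d\nu$.

The following is the definition of AST, written in terms of ramps.

**Definition 1.** $\mathbb K$ *prospect-spans* $\mathbb L$ if for every $\lambda\in\mathbb L$ there is $\kappa\in\mathbb K$ with $\mathbb E\,r_z(\kappa Y)\ge\mathbb E\,r_z(\lambda Y)$ for all $z$.

Define the *gain* of investor $w$, and the largest gain, by
$$\Delta_F(w):=\max_{\lambda\in\mathbb L}\mathbb E\,w(\lambda Y)-\max_{\kappa\in\mathbb K}\mathbb E\,w(\kappa Y),\qquad \Delta_F^*:=\sup_{v\in V}\Delta_F(v).$$
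The gain is nonnegative and positively homogeneous, and
$$|\Delta_F(w)-\Delta_F(v)|\le2\|w-v\|_\infty. \tag{2}$$
The *clientele* of the anomaly is $\{w\in\mathcal S:\Delta_F(w)>0\}$. By (1) and (2), spanning implies that the clientele is empty. The functional in Lemma 3 of AST is $\rho(F)=\sup_z\Delta_F(r_z)$.

### 2.2 When Few Utility Functions Suffice

Two neighbouring problems admit small representative classes. The first is super-efficiency (Arvanitis and Topaloglou (2017)). The second is spanning for risk averters, where the argument of Bohnenblust, Karlin and Shapley (1950) applies.

**Proposition 2.**

1. *If $\mathbb K$ is a singleton, then $\Delta^*_F\le2\rho(F)$.*
2. *Let $\mathbb K$ be the simplex generated by $d$ factors. Consider the concave utilities $\int\min(u,z)\,d\nu(z)$, with $\nu$ a probability measure on $[-1,1]$. The supremum of their gains is unchanged if $\nu$ is restricted to at most $d$ atoms. For fixed $d$, a list of $O(\varepsilon^{-(2d-1)})$ utilities, independent of $F$, determines it to within $\varepsilon$.*

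With two factors and prospect investors, ramps can miss even an arbitrage.

**Example 3.** Let $Y_1=0$, let $Y_2=\pm1$ with equal probabilities, and let $Y_3=\max(Y_1,Y_2)$. If a utility vanishes on gains, $Y_1$ is optimal for it in every state. If it vanishes on losses, $Y_2$ is optimal in every state. Hence $\rho(F)=0$, although the risk-neutral investor gains $1/2$.

This example is detected by any strictly increasing utility. One might therefore hope to repair the criterion by a moderate enlargement of the class. The next result rules this out.

### 2.3 No Investor Can Be Left Out

**Theorem 4.** *Let $v_0\in\mathcal S\setminus\{0\}$ and $\eta>0$. There is a regular market with nonempty clientele such that every $w$ in the clientele satisfies $\|\bar w-\bar v_0\|_\infty<\eta$. If $v_0$ is loss averse, the clientele can be made to contain a loss averse investor.*

**Corollary 5.** *A set $\mathcal U\subset\mathcal S\setminus\{0\}$ meets every nonempty clientele of a regular market if and only if $\{\bar w:w\in\mathcal U\}$ is uniformly dense in $\{\bar w:w\in\mathcal S\setminus\{0\}\}$.*

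The construction has a simple economic reading. Suppose that the anomaly is a fund that picks its weights on the two factors at random, independently of returns. Every portfolio containing the fund is then a lottery over factor portfolios, so nobody gains from it.

Now attach a small premium that is valuable only in large positions. To collect it, an investor must accept the random weights, so she must be almost indifferent among a wide range of factor portfolios. We choose the factors so that this indifference essentially determines her utility function. The main step is Lemma 12, a uniqueness result for the resulting functional equation.

## 3 Limits of Numerical Implementation

Our lower bounds use a strict form of the absence of gain.

**Definition 6.** Investor $w$ *refuses the anomaly with margin* $c>0$ if for every $\lambda\in\mathbb L$ there is $\kappa\in\mathbb K$ with
$$\|\lambda-\kappa\|_1\le4\lambda_3,\qquad \mathbb E\,w(\kappa Y)\ge\mathbb E\,w(\lambda Y)+c\lambda_3\|w\|.$$

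A nonzero $w$ that refuses the anomaly has the same optimal portfolios in $\mathbb L$ as in $\mathbb K$.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. For every integer $m\ge8$, there are at least $2^{m/8}$ regular markets with a common law of $(Y_1,Y_2)$, and a margin $c>0$, such that:*

1. *In each market, some loss averse $v\in V$ gains at least $c_0m^{-2}$.*
2. *Every $w\in\mathcal S$ refuses the anomaly with margin $c$ in all but at most one of the markets.*
3. *Every $w\in V_k$ with $k\le m/2$ refuses it with margin $c$ in all of them.*

We now formalize procedures based on utility maximization. A *query* names some $w\in\mathcal S$. It returns the optimal value and all optimal portfolios for $w$, both in $\mathbb K$ and in $\mathbb L$. A *procedure* is given the law of the factors and learns about the anomaly only through queries. It may randomize, and may choose each query in the light of earlier answers.

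Let $N(\varepsilon)$ be the least worst-case number of queries with which a procedure distinguishes prospect spanning from $\Delta_F^*\ge\varepsilon$. We require a correct answer with probability at least $2/3$ in every regular market of either kind.

**Theorem 8.** *There are absolute constants $c_1,c_2,C>0$ such that:*

1. *For every $k\ge1$,*
$$\frac{c_1}{k^2}\le\sup\{\Delta_F^*:\ F\text{ regular},\ \Delta_F(w)=0\text{ for all }w\in V_k\}\le\frac8{k^2}.$$
2. *For all sufficiently small $\varepsilon>0$,*
$$\exp(c_2\varepsilon^{-1/2})\le N(\varepsilon)\le\exp(C\varepsilon^{-1/2}).$$
*The upper bound is attained by a list fixed in advance.*

Thus the best list of $N$ utilities misses a worst-case gain of order $(\log N)^{-2}$, and adaptivity does not improve this order. To reduce the missed gain to the sampling scale $T^{-1/2}$, one needs of the order of $T^{1/4}$ kinks and $\exp(\Theta(T^{1/4}))$ utilities. For risk averters in the same markets, Proposition 2 requires two kinks and $O(\varepsilon^{-3})$ utilities.

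The restriction to queries matters. One can avoid the lower bound by evaluating non-optimal portfolios and letting a linear program choose the utility, in the manner of Bawa et al. (1985) and Kopa and Post (2009).

**Proposition 9.** *Let $\mathbb L_\varepsilon\subset\mathbb L$ and $\mathbb K_\varepsilon\subset\mathbb K$ be finite $\varepsilon$-nets in $\ell^1$. Restrict $\nu$ in (1) to a grid of mesh $\varepsilon$ containing $-1,0,1$. For each $\lambda\in\mathbb L_\varepsilon$, solve*
$$\max_{y,\nu}\ y\quad\text{s.t.}\quad y\le\int\big[\mathbb E\,r_z(\lambda Y)-\mathbb E\,r_z(\kappa Y)\big]d\nu(z)\quad\text{for all }\kappa\in\mathbb K_\varepsilon.$$
*The largest optimal value is within $4\varepsilon$ of $\Delta_F^*$.*

With three assets, this takes $O(\varepsilon^{-2})$ linear programs, each with $O(\varepsilon^{-1})$ variables and constraints.

## 4 Consequences for Testing

Let $F_T$ be the empirical law of $T$ observations. AST define $\rho_T=\sqrt T\rho(F_T)$. They implement $\rho_T^\star$, the maximum of $\sqrt T\Delta_{F_T}$ over a finite list of utilities. The kinks lie on equally spaced grids of $n_1$ and $p_1$ points between zero and the sample extremes. The weights are multiples of $1/(n_2-1)$ and $1/(p_2-1)$. The list therefore lies in $V_k$ for $k=\max(n_2,p_2)-1$, and $k=4$ in their application.

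**Proposition 10.** *For every $k\ge1$ there is a regular market with $\Delta_F^*\ge c_1k^{-2}$ in which, under i.i.d. sampling,*
$$\sqrt T\sup_{w\in V_k}\Delta_{F_T}(w)=O_P(T^{-1/2}).$$
*In particular, $\rho_T\to0$ in probability. For fixed $n_1,p_1$ and $n_2,p_2\le k+1$, we have $\mathbb P(\rho_T^\star=0)\to1$. The subsampling test of AST (their Algorithm 7), applied to $\rho_T^\star$, then rejects with probability tending to zero.*

The consistency statement in Theorem 9 of AST concerns the alternative $\rho(F)>0$. Proposition 10 shows that this alternative is strictly smaller than the failure of spanning. A positive population gain still refutes spanning, so our results bear on the interpretation of non-rejections.

## 5 Conclusions

The reduction to ramps, which makes pairwise prospect dominance tractable, has no analogue for prospect spanning. With two factors and one anomaly, every open set of normalized S-shaped utilities is needed. The worst-case number of utility maximizations is exponential in $\varepsilon^{-1/2}$.

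Our constants are small and not optimized, and we impose no common bound on the return densities. We make no claim about the size of the missed gains in historical data. For applications with few assets, Proposition 9 offers a way to search over the whole class of investors.

## Appendix A: Construction of Markets

Fix $\sigma\in(1/2,1)$ and put $J=[1-\sigma,\sigma]$. Throughout, $\tau$ is uniform on $[0,1]$ and independent of all other variables.

A *factor design* is a pair $(X_0,X_1)$ of random variables with values in a compact subset of $(-1,1)$, such that $X_t:=(1-t)X_0+tX_1$ satisfies $\mathbb P(X_\tau=0)=0$. Put
$$\varphi_w(t):=\mathbb E\,w(X_t),\qquad \operatorname{osc}(w):=\min_{y\in\mathbb R}\int_J|\varphi_w(t)-y|\,dt.$$

A *premium* is a pair $(B,Z)$ with two properties. First, the variables $B+sZ$, $s\in[0,1]$, take values in a common compact subset of $(-1,1)\setminus\{0\}$. Second, for some $e_0>0$,
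$$\mathbb E\,w(B+e+sZ)\le\mathbb E\,w(B+e)\qquad(w\in\mathcal S,\ 0\le s\le\sigma,\ |e|\le e_0). \tag{3}$$
Put
$$\psi_w(s):=\mathbb E\,w(B+sZ)-\mathbb E\,w(B),\qquad \Pi(w):=\max_{0\le s\le1}\psi_w(s).$$

**Lemma 11.** *Fix a factor design and a premium. Suppose that $v\in V$ has $\varphi_v$ constant on $[0,1]$ and $\psi_v(1)>0$. Then there are $c>0$ and a regular market $F$ with support $[-1,1]^3$ such that:*

1. *$\Delta_F(v)\ge\psi_v(1)/4$.*
2. *Every $w\in\mathcal S$ with $\Pi(w)\le\operatorname{osc}(w)$ refuses the anomaly with margin $c$.*

*For finitely many premia with the same law of $B$, each with its own $v$, we may take a common $c$ and a common law of $(Y_1,Y_2)$.*

*Proof.* Let $\delta\in(0,1)$ and $p=(1-\delta)/2$, and let $H$ be uniform on $[-1/2,1/2]$. Let $(R_1,R_2,Q)$ equal
$$(X_0,X_1,0),\qquad(B,B,Z),\qquad(H,H,-1/4)$$
with probabilities $p,p,\delta$. With independent $\xi_1,\xi_2$ uniform on $[-1,1]$, set
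$$Y_i=R_i+\eta\xi_i\ \ (i=1,2),\qquad Y(t)=(1-t)Y_1+tY_2,\qquad Y_3=Y(\tau)+Q.$$
Take $0<\eta\le\min(e_0,1/8)$ small enough that $Y\in[-1,1]^3$. The pair $(Y_1,Y_2)$ has a density. Given $(Y_1,Y_2,Q)$, the variable $Y_3$ is almost surely uniform on a nondegenerate interval. Hence $Y$ has a density.

Write $\lambda=((1-s)(1-t),(1-s)t,s)$ and $\theta=(1-s)t+s\tau$. Then $\lambda Y=Y(\theta)+sQ$. With $\Phi_w(t):=\mathbb E\,w(Y(t))$,
$$\mathbb E\,w(\lambda Y)=\mathbb E\,\Phi_w(\theta)+\mathbb E\big[w(Y(\theta)+sQ)-w(Y(\theta))\big]. \tag{4}$$
In the third regime we use the following bound, valid for $|e|\le1/8$:
$$\mathbb E\big[w(H+e)-w(H+e-\tfrac s4)\big]=\int_0^{s/4}\big[w(\tfrac12+e-u)-w(-\tfrac12+e-u)\big]du\ge\tfrac s4\big[w(\tfrac18)-w(-\tfrac18)\big]\ge\frac{s\|w\|}{32}. \tag{5}$$
The last step uses the S-shape.

*Small positions.* Let $s\le\sigma$. By (3) and (5), the last term of (4) is at most $-\delta s\|w\|/32$. Choose a possible value $\theta_0$ of $\theta$ with $\Phi_w(\theta_0)\ge\mathbb E\,\Phi_w(\theta)$, and put $\kappa=(1-\theta_0,\theta_0,0)$. Then $\|\lambda-\kappa\|_1=2s$, and
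$$\mathbb E\,w(\kappa Y)-\mathbb E\,w(\lambda Y)\ge\delta s\|w\|/32. \tag{6}$$

*Large positions.* Let $s>\sigma$. The slope of $w\in\mathcal S$ at $x\neq 0$ is at most $\|w\|/|x|$. Therefore
$$|w(x+e)-w(x)|\le\|w\|\min(1,2\eta/|x|)\qquad(|e|\le\eta).$$
The variables $X_\tau$ and $H$ have no atom at zero, and $B+sZ$ is bounded away from zero. By dominated convergence, $\Phi_w$ is within $o(1)\|w\|$ of $p\varphi_w$ plus a constant in $L^1[0,1]$. Here $o(1)\to0$ as $\eta\to0$, uniformly in $w$ and $\lambda$. In the same way, using (5), the last term of (4) is at most
$$p\Pi(w)-\delta\|w\|/64+o(1)\|w\|.$$
The variable $\theta$ is uniform on an interval of length $s$ that contains $J$. Hence
$$\max\Phi_w-\mathbb E\,\Phi_w(\theta)\ge\int_J(\max\Phi_w-\Phi_w)\ge p\operatorname{osc}(w)-o(1)\|w\|.$$
Take $\eta$ small given $\delta$. Whenever $\Pi(w)\le\operatorname{osc}(w)$, an optimal $\kappa\in\mathbb K$ then satisfies
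$$\mathbb E\,w(\kappa Y)-\mathbb E\,w(\lambda Y)\ge\delta\|w\|/128,\qquad\|\lambda-\kappa\|_1\le2\le4s. \tag{7}$$

*Full support.* With probability $\delta/1000$, replace $Y$ by a uniform point of $[-1,1]^3$. Under the uniform law, $\kappa Y$ has density at most one for $\kappa\in\mathbb K$, and $|\lambda Y-\kappa Y|\le\|\lambda-\kappa\|_1$. Under that law, therefore,
$$\mathbb E\,w(\lambda Y)-\mathbb E\,w(\kappa Y)\le\|w\|\min(1,\|\lambda-\kappa\|_1).$$
Together with (6) and (7), this gives refusal with margin $c=\delta/256$.

Since $\varphi_v$ is constant, $\mathbb E\,v(Y_3)-\max_{\mathbb K}\mathbb E\,v(\kappa Y)\to\psi_v(1)/2$ as $\delta,\eta\to0$. This gives point 1. Finally, the law of $(Y_1,Y_2)$ depends only on the design, the law of $B$, $\delta$ and $\eta$. Finitely many premia admit common values of $\delta$ and $\eta$. ∎

We build premia from mean-preserving spreads of losses. Let $w$ be convex on an open interval, with second derivative measure $\mu$. For $b\pm h$ in that interval,
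$$\tfrac12\big[w(b+h)+w(b-h)\big]-w(b)=\tfrac12\int(h-|b-z|)^+d\mu(z).$$
For a finite union of intervals $S$, put $S^{+h}=\{z:\operatorname{dist}(z,S)<h\}$ and $S^{-h}=\{z:(z-h,z+h)\subset S\}$. Integration over $b\in S$ gives
$$\frac{h^2}2\mu(S^{-h})\le\int_S\Big(\tfrac12\big[w(b+h)+w(b-h)\big]-w(b)\Big)db\le\frac{h^2}2\mu(S^{+h}). \tag{8}$$

## Appendix B: Proofs of Theorem 4 and Corollary 5

Call a polynomial $v$ of odd degree $D\ge3$ *admissible* if $v^{(i)}$ takes both signs on $(-1/2,1/2)$ for every even $i$ with $2\le i<D$.

**Lemma 12.** *Let $v$ be admissible, let $\beta\in(1/2,1)$, and let $\Omega=\{(a,b):|a|+|b|<\beta\}$. There is a nonnegative $f\in C_c^\infty(\Omega)$ such that the operator*
$$\mathcal Aw(x):=w(x)+\int w(a+bx)f(a,b)\,da\,db$$
*has the following properties.*

1. *$\mathcal Av$ is constant.*
2. *If $w:[-1,1]\to\mathbb R$ is nondecreasing and $\mathcal Aw$ is almost everywhere constant on $(-\beta,\beta)$, then $w$ is an affine transform of $v$ on $(-\beta,\beta)$.*

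*Proof. Step 1: existence.* Let $\mathcal C$ be the cone of nonnegative members of $C_c^\infty(\Omega)$. Define a linear map $\Lambda:C_c^\infty(\Omega)\to\mathbb R^D$ by
$$(\Lambda f)_i=\int v^{(i)}(a)\,b^if(a,b)\,da\,db.$$
By Taylor's formula, $\mathcal Av$ is constant if and only if $\Lambda f=y^0$, where $y^0_i=-v^{(i)}(0)$.

We claim that $\Lambda\mathcal C=\mathbb R^D$. Otherwise this convex cone lies in a closed half-space through the origin. There is then $\ell\ne0$ with
$$\sum_{i=1}^D\ell_i\,v^{(i)}(a)\,b^i\ge0\quad\text{on }\Omega.$$
Let $i$ be the first index with $\ell_i\ne0$. Divide by $|b|^i$ and let $b\to0$ from either side. This gives $\ell_i(\pm1)^iv^{(i)}(a)\ge0$ for $|a|<\beta$. For odd $i$ it forces $v^{(i)}\equiv0$, which is impossible since $i\le D$. For even $i$ it contradicts admissibility. The claim follows, and the convex set $\mathcal F=\{f\in\mathcal C:\Lambda f=y^0\}$ is nonempty.

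*Step 2: choice of $f$.* Put $M_i(f)=1+\int b^if$. We find $f\in\mathcal F$ with $M_i(f)\ne0$ for all $i\ge1$ other than $D$.

Suppose that $M_i$ vanishes on all of $\mathcal F$. Take any $g\in\ker\Lambda$, and write $g=g_1-g_2$ with $g_1,g_2\in\mathcal C$. By Step 1 there is $g_0\in\mathcal C$ with $\Lambda g_0=y^0-\Lambda g_1$. Both $g_0+g_1$ and $g_0+g_2$ lie in $\mathcal F$, so $\int b^ig=0$. Thus the functional $g\mapsto\int b^ig$ factors through $\Lambda$. This means that, for some $\ell\in\mathbb R^D$,
$$b^i=\sum_{j=1}^D\ell_j\,v^{(j)}(a)\,b^j\quad\text{on }\Omega.$$
Comparing coefficients shows that $i\le D$ and that $v^{(i)}$ is a nonzero constant. Hence $i=D$.

Now start from any $f\in\mathcal F$. Since $M_i(f)\to1$, only finitely many $M_i(f)$ vanish, and the others are bounded away from zero. If $M_i(f)=0$ with $i\ne D$, choose $\tilde f\in\mathcal F$ with $M_i(\tilde f)\ne0$ and move $f$ slightly towards $\tilde f$. This removes that zero. It creates no new one, because $|M_j(\tilde f)-M_j(f)|\le\|\tilde f-f\|_1$ for all $j$. Finitely many such moves give the required $f$.

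*Step 3: uniqueness.* Let $w$ be as in point 2. The integral in $\mathcal Aw$ equals $\int w(u)f(u-bx,b)\,du\,db$, which is smooth in $x$. So $w$ agrees with a smooth function almost everywhere on $(-\beta,\beta)$. By monotonicity it agrees everywhere there.

Choose $\beta_1<\beta$ with $|a|+|b|\le\beta_1$ on the support of $f$. Differentiating $i\geq 1$ times gives
$$\sup_{|x|<\beta}|w^{(i)}(x)|\le\beta_1^i\,\|f\|_1\max_{|x|\le\beta_1}|w^{(i)}(x)|.$$
Hence $w^{(i)}=0$ for large $i$, and $w$ is a polynomial on $(-\beta,\beta)$.

If a polynomial has degree $i\ge1$, then $\mathcal A$ multiplies its coefficient of $x^i$ by $M_i(f)$. Every nonconstant polynomial solution therefore has degree $D$. Subtracting a suitable multiple of $v$ leaves a solution of lower degree, which must be constant. ∎

**Lemma 13.** *Every Lipschitz $v_1\in\mathcal S$ is a uniform limit of admissible polynomials in $\mathcal S$. They can be taken loss averse if $v_1$ is.*

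*Proof.* Extend $v_1'$ by zero outside $[-1,1]$, and replace it by its essential supremum on $[-h,h]$. Convolve with an even smooth density supported in $[-h/4,h/4]$. The result $g\geq 0$ is smooth, constant near zero, nondecreasing on losses and nonincreasing on gains. It tends to $v_1'$ in $L^1$ as $h\to0$. Loss aversion, which reads $g(-x)\ge g(x)$ for $x\ge0$, is preserved.

The function $q_0(u)=-g'(u)/u$ is smooth and nonnegative. Given $\delta>0$, approximation in $C^1$ gives a polynomial $q$ such that $q-q_0$ is increasing on $[-1,1]$ with values in $[\delta,2\delta]$. Define a polynomial $P$ by $P(0)=0$ and
$$P'(u)=g(0)+2\delta-\int_0^uxq(x)\,dx.$$
Then $\delta\le P'-g\le2\delta$, and $P''(u)=-uq(u)$ with $q\ge\delta$. Loss aversion is again preserved, since for $x\ge0$
$$(P'-g)(-x)-(P'-g)(x)=\int_0^xy\big[(q-q_0)(y)-(q-q_0)(-y)\big]dy\ge0.$$

Let $E$ be the Taylor polynomial at zero of $K^{-7/2}\sin Ku$, of odd degree $D>\deg P$. Choose $K$ large and then $D$ large, and put $v=P+E$. We can make $\|E\|_{C^3}<\delta$. Since $E$ is odd, $|E''(u)|<\delta|u|$ for $u\neq 0$. Thus $v'>0$ and $v''$ has the sign of $-u$, so $v\in\mathcal S$. Adding an odd function does not affect loss aversion.

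It remains to check the even orders $i\ge4$. If $i\le\deg P$, the values $E^{(i)}(\pm\pi/(2K))$ have opposite signs and size close to $K^{i-7/2}$, which exceeds $\|P^{(i)}\|_\infty$. If $\deg P<i<D$, then $v^{(i)}$ is a nonzero odd polynomial. So $v$ is admissible. ∎

**Proof of Theorem 4.** We may assume $\eta\le1$. Choose $\sigma$ so close to one that $\beta:=\sigma(2\sigma-1)$ satisfies $6(1-\beta)<\eta/2$.

*The premium.* Let $v_1$ interpolate $v_0(u)+u/j$ linearly at the points $i/j$, $|i|\le j-1$, and extend it as a constant on each of the two end cells. Then $v_1\in\mathcal S$, and it is loss averse if $v_0$ is. For large $j$, we have $\|\bar v_1-\bar v_0\|_\infty<\eta/4$. Put $u_0=-1+1/j$ and $h=1/(4j)$. The slope of $v_1$ is zero to the left of $u_0$ and equals some $g_0>0$ on $(u_0,u_0+4h)$.

Define $(B,Z)$ by two equally likely regimes:

- $B$ is uniform on $[u_0-h,u_0+h]$, and $Z=\pm h$ with an independent fair sign.
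- $B=u_0+3h$ and $Z=-\sigma h/4$.

Let $w$ be nondecreasing and convex near $[u_0-2h,u_0+3h]$, with right derivative $\alpha$ at $u_0+2h$. By (8), applied with $sh$ in place of $h$,
$$2\psi_w(s)\le\frac{sh\alpha}4\,(s-\sigma).$$
This applies to all small translates of members of $\mathcal S$, so (3) holds. Also by (8), $2\psi_{v_1}(1)=hg_0(1-\sigma)/4>0$.

Lemma 13 gives an admissible $v\in\mathcal S$ with $\psi_v(1)>0$ and $\|\bar v-\bar v_0\|_\infty<\eta/2$. It is loss averse if $v_0$ is. Rescale it so that $v\in V$.

*The factors.* Take $f$ from Lemma 12 and put $x(t)=\sigma(2t-1)$. Let $X_t=a+bx(t)$, where $(a,b)$ has law proportional to a unit mass at $(0,1)$ plus $f\,da\,db$. This is a factor design, and
$$\varphi_w(t)=\frac{\mathcal Aw(x(t))}{1+\|f\|_1},\qquad x(J)=[-\beta,\beta].$$
In particular, $\varphi_v$ is constant.

*Near indifference identifies the investor.* We claim that, for some $\varepsilon\in(0,1]$, every nonzero $w\in\mathcal S$ satisfies
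$$\|\bar w-\bar v\|_\infty\ge\eta/2\quad\Longrightarrow\quad\operatorname{osc}(w)\ge\varepsilon\|w\|. \tag{9}$$
Otherwise there are $w_i\in\mathcal S$ with $\|w_i\|=1$, $\|w_i-\bar v\|_\infty\ge\eta/2$ and $\operatorname{osc}(w_i)\to0$. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing $w$ with $w(0)=0$ and $w(1)-w(-1)=1$. Bounded convergence gives $\operatorname{osc}(w)=0$. By Lemma 12, $w$ is a multiple of $\bar v$ on $(-\beta,\beta)$.

The functions $w_i$ and $\bar v$, and hence $w$, are 2-Lipschitz on $[-1,-1/2]$ and on $[1/2,1]$. So $w$ is continuous. Pointwise convergence of monotone functions to a continuous limit is uniform.

Each of $w$ and $\bar v$ rises by at most $2(1-\beta)$ on each of $[-1,-\beta]$ and $[\beta,1]$. Their increments over $[-\beta,\beta]$ thus differ by at most $4(1-\beta)$. Since they are proportional there, $|w-\bar v|\le4(1-\beta)$ on $[-\beta,\beta]$. It follows that $\|w-\bar v\|_\infty\le6(1-\beta)<\eta/2$. This contradiction proves (9).

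*Conclusion.* Multiply $Z$ by an independent Bernoulli variable with mean $\varepsilon$. This preserves (3) and $\psi_v(1)>0$, and it makes $\Pi(w)\le\varepsilon\|w\|$ for all $w\in\mathcal S$. Apply Lemma 11. The clientele contains $v$. By (9), each of its members satisfies $\|\bar w-\bar v\|_\infty<\eta/2$, and hence $\|\bar w-\bar v_0\|_\infty<\eta$. ∎

**Proof of Corollary 5.** By (2), a clientele is a relatively open cone in $\mathcal S$. So density suffices. If density fails, apply Theorem 4 to a ball that the normalized members of $\mathcal U$ avoid. ∎

## Appendix C: Proofs of Theorems 7 and 8

**Proof of Theorem 7.** We measure returns in units of $1/4$, replacing $w(u)$ by $4w(u/4)$ on $[-4,4]$. Slopes are unchanged, while $\operatorname{osc}$, $\psi$ and $\Pi$ are multiplied by four. Take $\sigma=3/4$, so that $J=[1/4,3/4]$.

*Step 1: the factors.* With $\xi$ uniform on $[0,1]$, let $X_t$ equal
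$$-2+t,\qquad-2-t,\qquad\xi-t$$
in three equally likely regimes.

For $w\in\mathcal S$, let $\alpha$ be its left derivative at $-3/4$ and $\gamma$ its right derivative at $1/4$. Let $\mu$ be its second derivative measure on $(-4,-3/4)$. The total mass of $\mu$ is at most $\alpha$. Let $\tilde\mu$ be the image of $\mu$ under $z\mapsto|z+2|$. On the interior of $J$, in the sense of distributions,
$$3\varphi_w''=\tilde\mu+\big[w'(1-t)-w'(-t)\big]dt\le\tilde\mu-(\alpha-\gamma)\,dt. \tag{10}$$

*Step 2: indifferent investors.* Split $J$ into $m$ cells of length $1/(2m)$. Regard $\omega\in\{-1,1\}^m$ as a step function on these cells, extended by $+1$ on $[0,1]\setminus J$. Put
$$S_\omega=\{-2+\omega(t)t:0\le t\le1\},\qquad v_\omega=\int_{S_\omega}r_z\,dz.$$
The set $S_\omega\subset[-3,-1]$ has length one and is a union of at most $m+2$ intervals. The utility $v_\omega$ belongs to $V$ and has slope one on $[-1,0]$. It vanishes on gains, so it is loss averse. For $t\in(0,1)$,
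$$3\varphi_{v_\omega}'(t)=\big|S_\omega\cap[-2-t,-2+t]\big|-\mathbb P(\xi<t)=t-t=0.$$
Thus all $2^m$ of these investors are indifferent along the same factor design.

*Step 3: the premia.* Put $\delta=2^{-9}$ and $h=\delta/(8m)$. For each $\omega$, define $(B,Z)$ by three equally likely regimes:

- $B$ is uniform on $[-3,-1]$, and $Z=\pm h\,1\{B\in S_\omega\}$ with an independent fair sign.
- $B=-1/2$ and $Z=-(1-\delta)h^2/4$.
- $B=1/4$ and $Z=-h^2/4$.

The law of $B$ does not depend on $\omega$. By (8),
$$3\psi_w(s)\le\frac{sh^2}4\Big[s\,\mu(S_\omega^{+h})-(1-\delta)\alpha-\gamma\Big]. \tag{11}$$
The estimates for the first two regimes use only monotonicity and convexity on losses. They also hold for small translates of $w$, with the corresponding $\mu$ and $\alpha$. The third regime never raises utility. Since $\mu$ has mass at most $\alpha$ and $\sigma<1-\delta$, condition (3) follows.

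For $v_\omega$, the measure $\mu$ is Lebesgue measure on $S_\omega$. Hence $\mu(S_\omega^{-h})\ge1-2h(m+2)\ge1-\delta/2$. The lower bound in (8) gives
$$3\psi_{v_\omega}(1)\ge\frac{h^2}4\big[(1-\delta/2)-(1-\delta)\big]=\frac{\delta h^2}8.$$
Lemma 11 now gives regular markets $F_\omega$ with a common factor law and a common margin. In the original units, $\Delta_{F_\omega}(v_\omega)\ge\delta h^2/384=:c_0m^{-2}$. This proves point 1.

*Step 4: investors who may not refuse.* Say that $\omega$ *tempts* $w$ if $\Pi(w)>\operatorname{osc}(w)$ for the premium indexed by $\omega$. An investor who is not tempted refuses the anomaly in $F_\omega$.

If $\omega$ tempts $w$, then $\Pi(w)>0$. By (11), $\mu(S_\omega^{+h})>(1-\delta)\alpha+\gamma$. Since $\mu$ has mass at most $\alpha$, we obtain
$$\alpha>0,\qquad\gamma<\delta\alpha,\qquad\mu\big((S_\omega^{+h})^c\big)<\delta\alpha,\qquad\operatorname{osc}(w)<\frac{\delta h^2\alpha}{12}<\frac{\alpha}{2^{27}m^2}. \tag{12}$$

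*Claim.* If $w$ is tempted, there is no collection of at least $m/8$ cells whose open middle halves have total $\tilde\mu$-mass at most $2\delta\alpha$.

Suppose that such a collection exists. Each middle half has length $1/(4m)$. On each of them let $\chi=\sin^2(4\pi mx)$, where $x$ is the distance from its left end. Let $\chi=0$ elsewhere. Then $\chi$ has a Lipschitz derivative, and
$$0\le\chi\le1,\qquad\int\chi\ge\frac1{64},\qquad|\chi''|\le32\pi^2m^2.$$
By (10) and (12), for every constant $y$,
$$3\int_J(\varphi_w-y)\chi''\le2\delta\alpha-\frac{(1-\delta)\alpha}{64}\le-\frac\alpha{128}.$$
Hence $\operatorname{osc}(w)\ge\alpha/(12288\pi^2m^2)>\alpha/(2^{17}m^2)$. This contradicts (12) and proves the claim.

*Step 5: conclusion.* If $w\in V_k$ with $k\le m/2$, then $\tilde\mu$ consists of at most $k$ atoms. At least $m/2$ middle halves have mass zero, so $w$ is never tempted. This proves point 3.

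The Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9) states that, for $m\ge8$, there are at least $2^{m/8}$ sign vectors of length $m$ that differ pairwise in at least $m/8$ places. Keep only the markets indexed by these vectors.

Suppose that two of them, $\omega$ and $\omega'$, both tempt $w$. Let $t$ lie in the middle half of a cell on which they differ. Then $t$ is at distance at least $1/(8m)>h$ from the ends of the cell. On that cell, $S_\omega$ and $S_{\omega'}$ lie on opposite sides of $-2$. Therefore
$$-2+\omega(t)t\notin S_{\omega'}^{+h},\qquad-2+\omega'(t)t\notin S_\omega^{+h}.$$
These are the two preimages of $t$ under $z\mapsto|z+2|$. By (12), the middle halves of the differing cells have total $\tilde\mu$-mass less than $2\delta\alpha$. This contradicts the claim and proves point 2. ∎

**Proof of Theorem 8.** *Point 1.* The lower bound is Theorem 7 with $m=8k$, so we may take $c_1=c_0/64$.

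For the upper bound, let $v\in V$ and $j=\lfloor k/4\rfloor+1$. Cut each half of $[-1,1]$ at the multiples of $1/j$, and at points where the monotone slope of $v$ crosses the levels $1/j,\dots,(j-1)/j$. This uses at most $4(j-1)\le k$ interior points other than zero. Each piece has length at most $1/j$, and the slope varies by at most $1/j$ inside it. The linear interpolant belongs to $V_k$ and is within $1/(4j^2)\le4/k^2$ of $v$. Now apply (2).

*Point 2, upper bound.* Bronshtein (1976) shows that the convex 1-Lipschitz functions on $[0,1]$ bounded by one have a uniform $\varepsilon$-net of size at most $\exp(C'\varepsilon^{-1/2})$. Applying this to each half gives an $\varepsilon/3$-net of $V$, contained in $V$, of size at most $\exp(C\varepsilon^{-1/2})$. Under spanning, all its members have zero gain. If $\Delta_F^*\ge\varepsilon$, one of them has positive gain by (2).

*Point 2, lower bound.* Take $m=\lfloor(c_0/\varepsilon)^{1/2}\rfloor\geq 8$. Let $F_1,\dots,F_M$ be the markets of Theorem 7, so that $\Delta^*_{F_i}\ge\varepsilon$. Their common factor law has support $[-1,1]^2$.

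Define $F_0$ with the same factor law and with $Y_3$ conditionally uniform on $[-1,\min(Y_1,Y_2)]$. This market is regular. Moving weight from the anomaly to the first factor raises the return almost surely, so spanning holds. Every nonzero $w\in\mathcal S$ is strictly increasing on some interval, and all three returns lie in that interval with positive probability. Hence the optimal portfolios of $w$ under $F_0$ lie in $\mathbb K$.

It follows that a query has the same answer under $F_0$ as under any $F_i$ in which it refuses the anomaly. Fix the random choices of a procedure with at most $N$ queries, and run it under $F_0$. By point 2 of Theorem 7, the whole run is identical under all but at most $N$ of the $F_i$. Averaging over $i$ and over the random choices gives $2/3\le1/3+N/M$. Hence $N\ge2^{m/8}/3$. ∎

## Appendix D: Remaining Proofs

**Proof of Proposition 2.** Point 1 follows from (1), since the same $\kappa$ serves every ramp and $\nu$ has mass two.

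For point 2, fix $\lambda$ and put
$$G(\kappa,z)=\mathbb E\min(\lambda Y,z)-\mathbb E\min(\kappa Y,z),\qquad y^*=\min_\kappa\max_zG(\kappa,z).$$
The function $G$ is continuous, and convex in $\kappa$. Every probability measure $\nu$ satisfies $\min_\kappa\int G\,d\nu\le y^*$.

For $y<y^*$, the compact convex sets $\{\kappa\in\mathbb K:G(\kappa,z)\le y\}$ have empty intersection. By Helly's intersection theorem in dimension $d-1$, some $d$ of them already have empty intersection. The minimax theorem then gives $\nu$ on these $d$ points with $\min_\kappa\int G\,d\nu>y$. Taking suprema over $y$ and $\lambda$ proves the first assertion. For the second, round the $d$ locations and the $d-1$ free weights to grids of mesh proportional to $\varepsilon$, and use (2). ∎

**Proof of Proposition 9.** We have
$$\Delta_F^*=\sup_\lambda\sup_\nu\min_\kappa\int\big[\mathbb E\,r_z(\lambda Y)-\mathbb E\,r_z(\kappa Y)\big]d\nu.$$
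Rounding the kinks changes $v$ by at most $\varepsilon$ uniformly, and hence this expression by at most $2\varepsilon$. Since $v$ is 1-Lipschitz and $|Y_i|\le1$, rounding $\lambda$ and $\kappa$ costs at most $\varepsilon$ each. ∎

**Proof of Proposition 10.** Take a market from Theorem 7 with $m=8k$, and let $c$ be its margin. Write $\mathbb E_T$ for the sample mean. With $Y_0:=1$, put
$$e_T=\max_{0\le i\le3}\ \sup_{\lambda\in\mathbb L,\,x\in\mathbb R}\big|(\mathbb E_T-\mathbb E)\big[Y_i1\{\lambda Y>x\}\big]\big|.$$
These functions form bounded VC-subgraph classes. Such classes are Donsker (van der Vaart and Wellner (1996), Section 2.6), so $e_T=O_P(T^{-1/2})$.

Fix $w\in V_k$ and $\lambda\in\mathbb L$, put $s=\lambda_3$, and take $\kappa$ from Definition 6. We bound the sampling error in the mean of $r_z(\lambda Y)-r_z(\kappa Y)$ in two ways.

First, up to a constant, $r_z(u)$ is the integral of $1\{u>x\}$ over an interval of length $|z|$. This bounds the error by $2|z|e_T$. Second,
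$$r_z(\lambda Y)-r_z(\kappa Y)=\int_0^1r_z'\big((\kappa+t(\lambda-\kappa))Y\big)\,(\lambda-\kappa)Y\,dt,$$
where $r_z'$ is a difference of two indicators of half-lines. This bounds the error by $2\|\lambda-\kappa\|_1e_T\le8se_T$.

By (1) and Definition 6,
$$\mathbb E_Tw(\lambda Y)-\mathbb E_Tw(\kappa Y)\le\int\min(s,|z|)\,\big[8e_T-c\max(s,|z|)\big]\,d\nu(z). \tag{13}$$
The integrand is at most $64e_T^2/c$. Hence $\sup_{w\in V_k}\Delta_{F_T}(w)\le128e_T^2/c=O_P(T^{-1})$, which proves the first assertion.

The integrand in (13) is nonpositive when $z=0$ or $|z|\ge8e_T/c$. The sample extremes converge to $\pm1$. So, with probability tending to one, every nonzero grid point of AST satisfies $|z|\ge8e_T/c$. On that event $\rho_T^\star=0$. The subsampling critical value is nonnegative, so the test does not reject. ∎
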